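\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{main}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ad}{ad}

\title{Control of ensembles of Navier--Stokes flows\\ by finitely many localized forces}
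\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ensembles of solutions of the incompressible Navier--Stokes equations in a smooth bounded connected domain with no-slip walls. All members of an ensemble are driven by the same open-loop control. The force is a combination of fixed profiles (13 in dimension two, 39 in dimension three), which have any prescribed finite smoothness and are supported in an arbitrarily small open set.

In dimension two we prove that every compact ensemble of distinct velocity fields can be steered to any continuous target ensemble, in any given time and with arbitrarily small uniform $L^2$-error. Equivalently, the time-$T$ solution maps approximate every continuous map of the phase space on compact sets. In dimension three we prove the same for finite ensembles and suitably chosen Leray--Hopf solutions.

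The proof rests on two Lie extensions. The first shows that open-loop forces in a small ball imitate every bounded linear feedback which observes and acts in this ball without net force or torque. The second enlarges the control region by means of evanescent waves, which never reach the walls.
\end{abstract}

\section{Introduction and problem setting}

Let $D\subset\R^d$, $d\in\{2,3\}$, be a bounded connected open set with $C^\infty$ boundary, and let $\nu>0$. We consider the control system
\begin{equation}\label{NS}
\partial_tu+u\cdot\nabla u-\nu\Delta u+\nabla p=\sum_{j=1}^s c_j(t)f_j(x),\qquad \dv u=0,\qquad u|_{\partial D}=0 .
\end{equation}
The \emph{profiles} $f_j\in L^2(D;\R^d)$ are fixed. The controls $c_j(t)$ are piecewise constant, with no bound on their size. The phase space $H$ is the $L^2$-closure of the smooth divergence-free fields with compact support in $D$. Solutions are understood in the sense of Leray and Hopf; they are unique if $d=2$.

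Agrachev and Sarychev \cite{AS20} proposed to study the action of one control system, fed with one open-loop control, on a whole family of initial states. Their state space is a finite-dimensional manifold. We take it to be $H$. Thus an \emph{ensemble} is a continuous map $\alpha:\Theta\to H$, where $\Theta$ is a compact metric space.

\begin{defn}
System \eqref{NS} steers the ensemble $\alpha$ approximately to the ensemble $\omega$ in time $T$ if for each $\eps>0$ there are a control $c(\cdot)$ on $[0,T]$, independent of $\theta$, and Leray--Hopf solutions $u_\theta$ of \eqref{NS} such that
\[
u_\theta(0)=\alpha(\theta),\qquad \|u_\theta(T)-\omega(\theta)\|_{L^2}<\eps\qquad\text{for all }\theta\in\Theta .
\]
\end{defn}

The force is additive, so it drops out of the equation for the difference of two solutions. For the linear Stokes system the control would have no influence on the shape of an ensemble. Any influence has to pass through the nonlinear term. If the profiles are localized, it also has to be carried to the rest of the fluid.

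We show that, for suitable profiles supported in any given open set, there is no obstruction at all. Distinct initial states can be sent approximately to arbitrary targets, for compact ensembles if $d=2$ and for finite ensembles if $d=3$. This is Theorem~\ref{T1} in Section~\ref{s_main}. The two Lie extensions behind it, Theorems~\ref{T2} and~\ref{T3}, are stated in Section~\ref{s_ext}. Section~\ref{s_disc} discusses the formulations and the origin of the methods. The proofs occupy Sections~\ref{s_lim}--\ref{s_p1}.

For ensembles of points in finite dimension, Lie algebraic criteria and examples are given in \cite{AS20,AS22,AL,AK}. For a single state of a fluid there are two classical lines of work. One uses finitely many Fourier modes on a torus \cite{AS05,Sh,Ne}. The other uses arbitrary controls in a part of the domain or of its boundary, with Navier slip conditions on the walls \cite{Co,CMS}. Forces which are both localized and degenerate are studied on the torus in \cite{NR,P0}. The no-slip case, a problem of J.-L.~Lions, is treated in the recent preprints \cite{P1,P2,P3}, with controls taken from an infinite-dimensional space. In these controllability results for fluids the task is to bring one initial state to one target.

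Closest to the ensemble problem is the work of Bedrossian and Punshon-Smith \cite{BP}. For high Galerkin truncations on the two-dimensional torus, they prove that the linearizations of the nonlinear term generate the full special linear algebra. Theorem~\ref{T2} is a local counterpart of that fact for the untruncated equation.

\section{Solutions and the semigroup of fast maps}\label{s_fast}

For an open set $O\subset D$, let $\cV(O)$ be the space of smooth divergence-free fields with compact support in $O$. Put $\cV=\cV(D)$, and let $V$ be its closure in $H^1$. The norm and the scalar product of $L^2$ are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$. The orthogonal projection $\Pi:L^2\to H$ is bounded on each $H^m(D)$. We put $H_m=H\cap H^m(D)$ and $\cW=\bigcap_mH_m$. A field of $H$ which is orthogonal to $\cV(O)$ is curl-free, hence harmonic, in $O$. In particular $\Pi f$ is harmonic outside the support of $f$.

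We sum over repeated tensor indices and write
\[
[a,b]=\ad_ab=a\cdot\nabla b-b\cdot\nabla a,\qquad a\wedge b=a\otimes b-b\otimes a,\qquad (\dv\Xi)_i=\partial_j\Xi_{ji}.
\]
The divergence of a skew tensor is divergence-free, and
\begin{equation}\label{wedge}
\dv(a\wedge b)=[a,b]+(\dv a)\,b-(\dv b)\,a .
\end{equation}
The symmetric part of $\nabla z$ is $S(z)$. A field on a connected open set is \emph{rigid} if $S(z)=0$. The rigid fields are the infinitesimal Euclidean motions; we fix a basis $r_a$, $1\le a\le d(d+1)/2$, of them.

Define $\cN:V\to V'$ by $\ip{\cN(w)}{z}=\nu\ip{\nabla w}{\nabla z}+\ip{w\cdot\nabla w}{z}$. Integration by parts gives
\begin{equation}\label{Nbound}
|\ip{\cN(w)}{z}|\le C\|z\|_{C^2}(1+\|w\|^2),\qquad z\in\cV .
\end{equation}
Let $\delta>0$ and $G\in L^2(0,T;H)$. A \emph{solution} of $w'+\delta\cN(w)=G$ is a weakly continuous path $w:[0,T]\to H$ which lies in $L^2(0,T;V)$, satisfies the equation in $V'$, and obeys
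\[
\|w(t)\|^2+2\delta\nu\int_{t_0}^t\|\nabla w\|^2\le\|w(t_0)\|^2+2\int_{t_0}^t\ip{G}{w}\qquad(t_0\le t\le T)
\]
for $t_0=0$ and for almost every $t_0$. The right-hand side $G$ may be an expression in $w$. System \eqref{NS} is the case $\delta=1$, $G=\sum c_j\Pi f_j$. Its solutions exist for all initial data, and they can be concatenated. If $d=2$ they are unique and depend continuously on the initial state; see \cite{Te}. A solution with zero control is called \emph{free}.

We call a subset of $H$ \emph{admissible} if it is compact (when $d=2$) or finite (when $d=3$). If we apply a control to an admissible set, choosing one solution from each point, the end points again form an admissible set.

\begin{defn}
A continuous map $F:H\to H$ is \emph{fast} if, for each admissible $\cK$ and each $\eps>0$, there is a control of duration $T<\eps$ such that from each $u_0\in\cK$ there starts a solution of \eqref{NS} with $\|u(T)-F(u_0)\|<\eps$.
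\end{defn}

Two objects are attached to the fast maps:
\begin{align*}
\cT&=\{h\in H:\ u\mapsto u+th\text{ is fast for all }t\in\R\},\\
\g&=\{K\text{ bounded and linear on }H:\ e^{tK}\text{ is fast for all }t\in\R\}.
\end{align*}

\begin{lem}\label{semi}
(i) Compositions of fast maps are fast. A continuous map which can be uniformly approximated by fast maps on each compact set is fast.

(ii) $\cT$ is a closed subspace, and $\g$ is a weak-$*$ closed Lie algebra.

(iii) If a linear map and its inverse are fast, then it preserves $\cT$, and conjugation by it preserves $\g$.
\end{lem}

\begin{proof}
To realize $F_2\circ F_1$ on $\cK$, realize $F_1$ so accurately that the values of $F_2$ change by less than $\eps$. This is possible since $F_1(\cK)$ is compact. Then realize $F_2$ on the admissible set of end points. The rest of (i), the claim about $\cT$, and (iii) follow at once.

The product formulas for $e^{K+K'}$ and $e^{[K,K']}$ show that $\g$ is a Lie algebra. If $K_n\to K$ strongly, then $e^{tK_n}\to e^{tK}$ uniformly on compact sets. So the unit ball of $\g$ is strongly closed. Being convex, it is closed in the weak operator topology. By the Krein--\v Smulian theorem $\g$ is weak-$*$ closed.
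\end{proof}

\section{Approximate controllability for ensembles of flows}\label{s_main}

\begin{main}[ensemble controllability by localized forces]\label{T1}
Let $U\subset D$ be a nonempty open set and $r\ge0$ an integer. Let $s=13$ if $d=2$, and $s=39$ if $d=3$. There are profiles $f_1,\dots,f_s$ of class $C^r$, compactly supported in $U$, such that the following holds for all $\nu>0$ and $T>0$.

(a) Let $d=2$. An ensemble $\alpha$ can be steered approximately to an ensemble $\omega$ in time $T$ if and only if $\alpha(\theta)=\alpha(\theta')$ implies $\omega(\theta)=\omega(\theta')$.

(b) Let $d=3$ and let $\Theta$ be finite. Every injective ensemble can be steered approximately to every ensemble in time $T$.
\end{main}

Statement (a) says that the time-$T$ solution maps are dense among all continuous maps $H\to H$, for uniform convergence on compact sets. Viscosity allows one to pass from compact sets to balls.

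\begin{cor}\label{balls}
Let $d=2$ and take the profiles of Theorem~\ref{T1}. Let $F:\{\|u\|\le R\}\to H$ be continuous from the weak topology to the norm topology. For all $T,\eps>0$ there is one control such that $\|u(T)-F(u(0))\|<\eps$ whenever $\|u(0)\|\le R$.
\end{cor}

\begin{proof}
The free flow preserves the ball. By \eqref{Nbound}, in a short time $t$ it moves all points uniformly little in the weak topology, so it changes $F$ by less than $\eps/2$. The image of the ball at time $t>0$ is bounded in $V$ \cite{Te}, so its closure is compact. Apply Theorem~\ref{T1} to this closure on $[t,T]$.
\end{proof}

For example, a fluid of which only an energy bound is known can be brought near any prescribed state, in any time and without measurements.

\subsection{The force profiles}\label{s_prof}

Dilating space and time by the same factor only rescales $\nu$ and the forces. So we may choose Euclidean coordinates, with basis $e_1,\dots,e_d$, in which $[-4,4]^d\subset U$. Let $B_0$ be the open ball of radius $1$ about $(1,\dots,1)$. Put $k_n(t)=(1-t^2)^n$ for $|t|<1$, and $k_n(t)=0$ otherwise. The profiles are the following.
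\begin{itemize}
\item[(P1)] $\xi_i$, $\xi_i\cdot\nabla\xi_i$ and $\Delta\xi_i$ for $1\le i\le d$, where $\xi_i\in\cV(U)$ equals $e_i$ on $[-3,3]^d$.
\item[(P2)] $\dv(\kappa\,e_i\wedge e_j)$ for $i<j$, where $\kappa=k_{n_1}(x_1)\cdots k_{n_d}(x_d)$ and each $n_l\in\{r+2,r+3\}$.
\item[(P3)] $\chi_0r_a$, where $\chi_0\in C_c^\infty(B_0)$ is nonnegative and not identically zero.
\end{itemize}
Their number is $6+4+3$ for $d=2$ and $9+24+6$ for $d=3$. They do not depend on the shape of $D$.

\section{Lie extensions: feedback and enlargement of the control region}\label{s_ext}

The two results of this section hold for any family of profiles.

\begin{defn}
An open set $O\subset D$ is \emph{actuated} if $\Pi f\in\cT$ for all $f\in L^2(O;\R^d)$.
\end{defn}

Here fields on $O$ are extended by zero. For a ball $B\subset D$, let $\cD(B)$ be the orthogonal complement in $H$ of the fields which are rigid in $B$. It is the closed span of the fields $\Pi\dv\Xi$, where $\Xi$ is a smooth symmetric tensor with compact support in $B$. It contains $\Pi f$ for every $f\in L^2(B;\R^d)$ with zero net force and torque, that is, with $\ip{f}{r_a}=0$ for all $a$.

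\begin{main}[feedback without measurements]\label{T2}
Each point of $D$ has a neighborhood in which every actuated ball $B$ has the following property. If $K$ is a bounded operator on $H$ with range in $\cD(B)$, and $Kv$ depends only on $v|_B$, then $K\in\g$.
\end{main}

The restriction on the range reflects conservation of momentum, since the difference of two solutions feels no external force. It will be removed in Section~\ref{s_p1} with the help of the walls.

\begin{main}[enlargement of the control region]\label{T3}
If some nonempty open set is actuated, then $\cT=H$.
\end{main}

\section{Theorem~\ref{T1} and known controllability results: discussion}\label{s_disc}

\subsection{The formulation}

The criterion of \cite{AS20} requires a diffeotopy between the two ensembles, along which Lie brackets approximate the velocity with a uniform Lipschitz bound. Some topological condition is unavoidable in finite dimension: no flow brings two linked circles in $\R^3$ near two distinct points. Theorem~\ref{T1} needs no such condition, and for $d=2$ the set $\Theta$ may have infinite dimension.

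Even when $\Theta$ is a single point, we know of no published result which combines no-slip walls with finitely many localized profiles. Our proof does not use any earlier controllability theorem.

For $d=3$ we treat only finite ensembles, and we assert the existence of suitable solutions rather than a property of all solutions. The reason is that the set of states reached from a compact set by weak solutions is not known to be compact. We give no estimate for the size of the controls in either dimension.

\subsection{The method}

Linear feedback is produced by the operators
\begin{equation}\label{Lxi}
L_\xi v=\Pi(\xi\cdot\nabla v+v\cdot\nabla\xi)=\Pi\dv(\xi\otimes v+v\otimes\xi),\qquad L_\xi^*z=-2\Pi\big(S(z)\xi\big),
\end{equation}
where $\xi\in\cV$. If $\xi$ and $\eta$ have disjoint supports, $L_\xi$ and $L_\eta$ interact only through the pressure, and their commutator is an integral operator with a smooth kernel. This is the source of finite-rank feedback.

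Brackets of these operators do not move vorticity out of the control region. For that we use oscillating potential flows which decay like $|x|^{-N}$, so that they can be cut off far from the walls. Their amplitudes are the coefficients of a Bernstein polynomial. As a result, their mean drift has a limit as $N\to\infty$ which does not vanish outside the control region.

Several ideas are borrowed. Saturation by large forces goes back to \cite{AS05}; we use it in the scaling form of \cite{GHM}. Transport by a large auxiliary flow is the basis of Coron's return method \cite{Co}. Oscillating controls generate brackets as in \cite{AS20}, and the resulting transport of vorticity by the Stokes drift is the mechanism of \cite{CL}. The limit in Section~\ref{s_osc} resembles the effect described in \cite{FSS}. Oscillations in time are applied to the control of the Navier--Stokes equations in \cite{P2}. From that paper we take the device of correcting the energy by a quadratic form in the low Stokes modes. Building polynomials from squares in spare coordinates is familiar from neural networks \cite{KL}.

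\section{Short-time limits and closed loops}\label{s_lim}

\subsection{Linear limits}

For $Y\in\cV$, the pull-back of vector fields by the flow of $Y$ is a strongly continuous group on each $H_m$. It preserves $\cV$, so $\cV$ is a core for its generator $\ad_Y$ on $H$. A \emph{transport operator} is an operator $\sA=\ad_Y+\sB$ with $\sB$ bounded on $H$. It generates a strongly continuous group and has the core $\cV$.

The transport operator $v\mapsto\Pi(Y\cdot\nabla v)$ is skew-symmetric and generates a group, so it is skew-adjoint. Therefore the adjoint of any transport operator $\sA$ is a transport operator, and the symmetric part $\frac12(\sA+\sA^*)$ is bounded.

\begin{lem}\label{linlim}
Let $\sA$ be a transport operator with symmetric part $\sS$, and let $h\in H$. Let $w_n:[0,1]\to H$ be weakly continuous and uniformly bounded, with $w_n(0)\to w_0$. Suppose that, uniformly in $\tau$,
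\begin{align}
\ip{w_n(\tau)-w_n(0)}{z}&=\int_0^\tau\big(\ip{h}{z}-\ip{w_n}{\sA^*z}\big)+o(1)\quad\text{for each }z\in\cV,\label{W}\\
\|w_n(\tau)\|^2&\le\|w_n(0)\|^2+2\int_0^\tau\ip{h-\sS w_n}{w_n}+o(1).\label{E}
\end{align}
Then $w_n$ converges in norm, uniformly in $\tau$, to the mild solution of $w'+\sA w=h$, $w(0)=w_0$.
\end{lem}

\begin{proof}
By \eqref{W} and the Arzel\`a--Ascoli argument, each subsequence has a further subsequence which converges weakly, uniformly in $\tau$. The limit solves the linear equation weakly. As $\cV$ is a core for $\sA^*$, it is the mild solution $w$ \cite{Ba}. For $w$, relation \eqref{E} is an equality without error. Subtracting it and using the weak convergence, we get $\|w_n(\tau)-w(\tau)\|^2\le2\|\sS\|\int_0^\tau\|w_n-w\|^2+o(1)$. Gronwall's lemma concludes the proof.
\end{proof}

\begin{cor}\label{easy}
Let $\delta_n\to0$ and $\eps_n\to0$. Let $w_n$ solve $w'+\delta_n\cN(w)=h-\sA w+G_n$, with $w_n(0)\to w_0$ and
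\[
\ip{G_n}{w_n}\le\delta_n\nu\|\nabla w_n\|^2+\eps_n(1+\|w_n\|^2),\qquad\|G_n\|_{V'}\le\eps_n(1+\|w_n\|).
\]
Then the conclusion of Lemma~\ref{linlim} holds.
\end{cor}

Indeed, the energy inequality gives boundedness and \eqref{E}, and then \eqref{Nbound} gives \eqref{W}. Since $w_n(0)$ may vary, the convergence is uniform over compact sets of initial data and over all solutions.

Let $\xi(\tau)$ be a smooth path in a finite-dimensional subspace of $\cV$. If $u$ solves $u'+\cN(u)=g$ on $[0,\delta]$, then $w(\tau)=u(\delta\tau)-\delta^{-1}\xi(\tau)$ solves
\begin{equation}\label{shift}
w'+\delta\cN(w)=\delta g(\delta\tau)-L_\xi w-\cR,\qquad \cR=\Pi\big(\delta^{-1}(\xi'+\xi\cdot\nabla\xi)-\nu\Delta\xi\big).
\end{equation}
The energy inequality for $w$ follows from that for $u$ and from the equation tested with $\xi$.

\begin{lem}\label{transl}
(i) Each $\Pi f_j$ lies in $\cT$.

(ii) If $\phi\in\cV\cap\cT$, the translation by $-\Pi(\phi\cdot\nabla\phi)$ is fast.
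\end{lem}

\begin{proof}
(i) Apply the force $tf_j/\delta$ for time $\delta$, and use Corollary~\ref{easy} with $\sA=0$.

(ii) Translate by $\delta^{-1/2}\phi$, evolve freely for time $\delta$, and translate back. Realize both translations with error less than $\delta$. With $\xi=\delta^{1/2}\phi$, the right-hand side of \eqref{shift} is $-\Pi(\phi\cdot\nabla\phi)+\delta^{1/2}(\nu\Delta\phi-L_\phi w)$. Corollary~\ref{easy} applies.
\end{proof}

\subsection{From closed loops to open loops}

\begin{lem}\label{loop}
Let $h:[0,\delta]\to\cT$ and $K:[0,\delta]\to\g$ be norm continuous. Let $h_0,h_1\in\cT$, let $\cK$ be admissible, and let $F:H\to H$ be continuous. Suppose that, for some $\eps>0$, every solution of
\begin{equation}\label{cl}
u'+\cN(u)=h(t)+K(t)u,\qquad u(0)=u_0+h_0,\quad u_0\in\cK,
\end{equation}
satisfies $\limsup_{t\uparrow\delta}\|u(t)-h_1-F(u_0)\|\le\eps$. Then one control for \eqref{NS}, of duration at most $2\delta$, brings each $u_0\in\cK$ to within $2\eps$ of $F(u_0)$.
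\end{lem}

\begin{proof}
Put $t_j=j\delta/m$. First translate by $h_0$. Then, for $j=1,\dots,m$, evolve freely for time $\delta/m$ and apply the fast map $u\mapsto e^{(\delta/m)K(t_j)}u+(\delta/m)h(t_j)$. Finally translate by $-h_1$. Realize each fast map on the current admissible set with error at most $m^{-2}$, using total time less than $\delta$.

Delete the time spent on fast maps. Each trajectory becomes a function $u_m$ on $[0,\delta]$ made of free solutions, with jumps at the $t_j$. Let $u_m^j$ be the end value of the $j$-th free piece, and let $u_m(\delta)$ be the value after the last jump. The $j$-th jump is
\[
(\delta/m)\big(h(t_j)+K(t_j)u_m^j\big)+O\big(m^{-2}(1+\|u_m^j\|)\big).
\]
Hence $u_m$ is bounded in $L^\infty(0,\delta;H)\cap L^2(0,\delta;V)$.

Suppose the claim fails for all $m$, at points $u_{0,m}\in\cK$. Pass to a subsequence with $u_{0,m}\to u_0$. For $z\in\cV$ we have $|\ip{u_m(t)-u_m(t')}{z}|\le C_z(|t-t'|+1/m)$. So a further subsequence converges weakly, uniformly in $t$, to a weakly continuous path $u$. Since $V\subset H$ is compact, it converges in $L^2(0,\delta;H)$, and we may assume that it converges in norm for almost every $t$.

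Let $\bar u_m=u_m^j$ on $(t_{j-1},t_j)$. Then $\bar u_m(t)\rightharpoonup u(t)$, and $\|\bar u_m(t)\|\le\|u_m(t)\|$ almost everywhere by the energy inequality. Hence $\bar u_m\to u$ in $L^2(0,\delta;H)$ too. The sums of the jumps of $\ip{u_m}{z}$ and of $\|u_m\|^2$ therefore tend to $\int\ip{h+Ku}{z}$ and $2\int\ip{h+Ku}{u}$.

It follows that $u$ solves \eqref{cl}, and that $\limsup\|u_m(\delta)\|^2\le\|u(t)\|^2+C(\delta-t)$ for almost every $t$. With $y=h_1+F(u_0)$ we get
\[
\limsup_m\|u_m(\delta)-y\|^2\le\|u(t)-y\|^2+2\ip{u(t)-u(\delta)}{y}+C(\delta-t).
\]
Letting $t\uparrow\delta$ bounds the left-hand side by $\eps^2$. This is a contradiction.
\end{proof}

We write $h^\perp$ for the component of $h\in H$ orthogonal to $\cT$.

\begin{prop}\label{transfer}
Let $\sA$ be a transport operator and let $\delta_n\to0$. Let $\xi_n$ and $\cR_n$ be as in \eqref{shift}, with $\delta_n^{-1}\xi_n^\perp\to0$ uniformly. Let $K_n:[0,1]\to\g$ be norm continuous, with ranges in $\cT$. Suppose that, along any subsequence, solutions of
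\begin{equation}\label{tr}
w'+\delta_n\cN(w)=(K_n-L_{\xi_n})w-\cR_n^\perp
\end{equation}
with $w(0)\to w_0$ converge uniformly to $e^{-\tau\sA}w_0$. Then $e^{-\sA}$ is fast.
\end{prop}

\begin{proof}
In \eqref{shift} take $\delta_ng=\cR_n-\cR_n^\perp+K_n(u-\delta_n^{-1}\xi_n)$. This is a closed loop of the form \eqref{cl}, and it turns \eqref{shift} into \eqref{tr}. Let $h_0$ and $h_1$ be the projections on $\cT$ of $\delta_n^{-1}\xi_n(0)$ and $\delta_n^{-1}\xi_n(1)$. For given $\cK$ and $\eps$, Lemma~\ref{loop} applies with $F=e^{-\sA}$ when $n$ is large.
\end{proof}

Since $L_\xi v=\ad_\xi v+2\Pi(v\cdot\nabla\xi)$, the operator $L_\xi$ is a transport operator, and $e^{tL_\xi}$ is a strongly continuous group on each $H_m$. Taking the constant path $\xi_n=-t\xi$ and $K_n=0$, and using Corollary~\ref{easy}, we obtain the following.

\begin{cor}\label{Lfast}
Let $\xi\in\cV$. If $\xi$, $\Delta\xi$ and $\Pi(\xi\cdot\nabla\xi)$ lie in $\cT$, then $e^{tL_\xi}$ is fast for all $t\in\R$.
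\end{cor}

\section{Proof of Theorem~\ref{T2}}

Let $B$ be an actuated ball. By Corollary~\ref{Lfast}, $e^{tL_\xi}$ is fast for all $\xi\in\cV(B)$. Products and commutators are computed on $\cW$. When they are bounded in the norm of $H$, we extend them to $H$.

\subsection{Fields with disjoint supports}

\begin{lem}\label{sep}
Let $Z,Z'\subset D$ be disjoint compact sets. Let $\sA,\sB:\cW\to\cW$ be linear, with
\[
\|\sA v\|\le\|v\|_{C^m(Z)},\qquad|\ip{\sB v}{z}|\le\|v\|\,\|z\|_{C^m(Z')}\qquad(v,z\in\cW).
\]
Then $\|\sA\sB v\|\le C\|v\|$, where $C$ does not depend on $\sA$ and $\sB$.
\end{lem}

\begin{proof}
Take an open set $O\supset Z$ with closure in $D\setminus Z'$. The field $\sB v$ is orthogonal to $\cV(O)$, so it is harmonic in $O$. For $\psi\in C_c^\infty(O;\R^d)$ the field $\Pi\psi$ is harmonic outside $\overline O$. Hence $|\ip{\sB v}{\psi}|\le\|v\|\,\|\Pi\psi\|_{C^m(Z')}\le C\|v\|\,\|\psi\|$. Therefore $\|\sB v\|_{C^m(Z)}\le C\|\sB v\|_{L^2(O)}\le C\|v\|$.
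\end{proof}

\begin{lem}\label{brackets}
Let $\xi,\eta,\zeta_1,\dots,\zeta_k\in\cV(B)$, $k\ge0$, where $\xi$ and $\eta$ have disjoint supports. Then $[L_{\zeta_1},[\dots[L_{\zeta_k},[L_\xi,L_\eta]]\dots]]\in\g$.
\end{lem}

\begin{proof}
Each product in the expansion of this bracket contains $L_\xi$ and $L_\eta$ as adjacent factors. Cut the product between them. Lemma~\ref{sep} and \eqref{Lxi} show that it is bounded.

Put $K=[L_\xi,L_\eta]$ and $K_t=\int_0^te^{t'L_\xi}Ke^{-t'L_\xi}\,dt'$. On $\cW$ we have $e^{tL_\xi}L_\eta e^{-tL_\xi}=L_\eta+K_t$, and $\cW$ is a core for both sides. So the group generated by $L_\eta+K_t$ consists of fast maps. For $\tau\in\R$, Duhamel's formula gives
\[
e^{(\tau/n)(L_\eta+K_t)}e^{-(\tau/n)L_\eta}=I+X_n/n,\qquad X_n\to\tau K_t\ \text{strongly}.
\]
The $n$-th powers of these fast maps tend strongly to $e^{\tau K_t}$. Thus $K_t\in\g$, and $K=\lim_{t\to0}K_t/t\in\g$.

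Next, let $X\in\g$ preserve $\cW$ and let $[L_\zeta,X]$ be bounded. Then
\[
t^{-1}\big(e^{tL_\zeta}Xe^{-tL_\zeta}-X\big)=t^{-1}\int_0^te^{t'L_\zeta}[L_\zeta,X]e^{-t'L_\zeta}\,dt'
\]
lies in $\g$ and tends strongly to $[L_\zeta,X]$. Induction on $k$ finishes the proof.
\end{proof}

\subsection{Oscillating fields}\label{s_osc}

Let $\sigma=(\sigma^{ab,j}(x))$ be a smooth tensor with compact support in $B$, symmetric in $a,b$. Put
\[
R_\sigma v=\Pi\dv(\sigma v),\qquad(\sigma v)^{ab}=\sigma^{ab,j}v_j .
\]

\begin{lem}\label{Rbr}
If $\sigma$ and $\tilde\sigma$ have disjoint supports, then $[R_\sigma,R_{\tilde\sigma}]\in\g$.
\end{lem}

\begin{proof}
Let $a\perp k$ be unit vectors, and let $\rho\in C_c^\infty(B)$ be real, with support $Z$. Consider the complex divergence-free field
\begin{equation}\label{xil}
\xi=\xi_\lambda=(i\lambda)^{-1}\dv\big(\rho e^{i\lambda k\cdot x}\,k\wedge a\big)=(\rho a+\lambda^{-1}a_1)e^{i\lambda k\cdot x},
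\end{equation}
where $a_1$ is smooth and independent of $\lambda$. For $v\in\cW$ we have
\[
L_\xi v=(v\cdot\nabla\xi-\xi\cdot\nabla v)+2\Pi(\xi\cdot\nabla v).
\]
The last term is $O(1)$ in $L^2$ and $O(\lambda)$ in $H^1$. So $\lambda^{-1}e^{-i\lambda k\cdot x}L_\xi v$ is bounded in $H^1$ by $C\|v\|_{C^2(Z)}$, and it tends in $L^2$ to $i\rho(k\cdot v)a$ as $\lambda\to\infty$. By the divergence form \eqref{Lxi}, $\lambda^{-1}L_{\bar\xi}L_\xi v$ is bounded in $L^2$ by $C\|v\|_{C^2(Z)}$ and tends weakly to $2iR_\sigma v$, where $\sigma=\rho^2a\otimes a\otimes k$. The formula for the adjoint gives $\|L_\xi^*L_{\bar\xi}^*z\|\le C\lambda\|z\|_{C^2(Z)}$. Consequently the real operators
\[
\sA_\lambda=(4i\lambda)^{-1}[L_{\bar\xi},L_\xi]=(2\lambda)^{-1}[L_{\operatorname{Re}\xi},L_{\operatorname{Im}\xi}]
\]
satisfy $\|\sA_\lambda v\|+\|\sA_\lambda^*v\|\le C\|v\|_{C^2(Z)}$ and $\sA_\lambda v\rightharpoonup R_\sigma v$.

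Let $\tilde\sA_{\lambda'}$ be built in the same way for a tensor $\tilde\sigma$ of this type whose support is disjoint from $Z$. By the Jacobi identity and Lemma~\ref{brackets}, $[\sA_\lambda,\tilde\sA_{\lambda'}]\in\g$. By Lemma~\ref{sep} these operators are uniformly bounded. Let $\lambda\to\infty$ and then $\lambda'\to\infty$. Both limits exist in the weak operator topology, and we obtain $[R_\sigma,R_{\tilde\sigma}]\in\g$.

Every test function on an open set is a difference of two squares of such functions. Also $R_\sigma=0$ for $\sigma=\rho\,I\otimes k$. So it remains to check that the constant tensors $a\otimes a\otimes k$ with $a\perp k$, together with the tensors $I\otimes k$, span all tensors symmetric in the first two indices.

Let $m_{ab,j}$ be orthogonal to all of them; no summation is meant in this paragraph. Taking $k=e_j$ gives $m_{ab,j}=0$ for $a,b\ne j$. The trace condition then gives $m_{jj,j}=0$. For $i\ne j$, the orthogonal vectors $te_i-e_j$ and $k=e_i+te_j$ give $t\,m_{ij,i}+t^2m_{ij,j}=0$ for all $t$. Hence $m=0$.
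\end{proof}

\subsection{Duality}

Let $\Pi_0$ be the Leray projection of $\R^d$, restricted to $D$. The operator $\Pi-\Pi_0$ is self-adjoint on $L^2(D)$, and its values are harmonic fields. Its kernel is therefore harmonic in each variable, hence smooth in $D\times D$. So the kernel $\Pi_{aj}(x,y)=\Pi_{ja}(y,x)$ of $\Pi$ equals, for $x\neq y$, the sum of $\partial_a\partial_jE(x-y)$ and a smooth function, where $E$ is the Newtonian potential. For $x\ne y$ put
\[
\Gamma_{ab,j}(x,y)=\tfrac12\big(\partial_{x_a}\Pi_{bj}+\partial_{x_b}\Pi_{aj}\big)(x,y).
\]
With $n=z/|z|$ and a constant $c\ne0$,
\[
\partial_a\partial_b\partial_jE(z)=c|z|^{-d-1}\big(\delta_{ab}n_j+\delta_{aj}n_b+\delta_{bj}n_a-(d+2)n_an_bn_j\big).
\]
Contracting the bracket with $n_bv_j$ gives the vector $v-d(n\cdot v)n$, whose length is at least $|v|$. Hence each point of $D$ has a neighborhood in which
\begin{equation}\label{inj}
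v\mapsto\Gamma_{ab,j}(x,y)v_j\quad\text{is injective on $\R^d$ for all }x\ne y .
\end{equation}
These are the neighborhoods in the statement. Assume that $B$ lies in one of them.

Take a weak-$*$ continuous functional which vanishes on $\g$. It has the form $K\mapsto\sum_n\ip{K\psi_n}{\phi_n}$, with $\phi_n,\psi_n\in H$ and $\sum\|\phi_n\|\,\|\psi_n\|<\infty$. Put
\[
\sT_{aj}(x,y)=\sum_n\phi_{n,a}(x)\psi_{n,j}(y)\in L^2(D\times D),\qquad\Psi_{ab,j}=\tfrac12\big(\partial_{x_a}\sT_{bj}+\partial_{x_b}\sT_{aj}\big).
\]
If $\sigma$ and $\tilde\sigma$ have disjoint supports, then
\[
(\sigma R_{\tilde\sigma}v)^{ab}(x)=-\int\sigma^{ab,i}(x)\,\Gamma_{pq,i}(y,x)\,\tilde\sigma^{pq,j}(y)\,v_j(y)\,dy .
\]
So the value of the functional on $R_\sigma R_{\tilde\sigma}$ is the pairing of the distribution $\Psi_{ab,j}(x,y)\Gamma_{pq,i}(y,x)$ with $\sigma^{ab,i}(x)\tilde\sigma^{pq,j}(y)$. Lemma~\ref{Rbr} gives
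\[
\Psi_{ab,j}(x,y)\,\Gamma_{pq,i}(y,x)=\Psi_{pq,i}(y,x)\,\Gamma_{ab,j}(x,y)
\]
on the connected set $\{(x,y)\in B\times B:x\ne y\}$. Contract this with $\Gamma_{pq,i}(y,x)/|\Gamma(y,x)|^2$. We find $\Psi=\chi\Gamma$, where $\chi$ is a scalar distribution with $\chi(x,y)=\chi(y,x)$.

Both $\Psi$ and $\Gamma$ are divergence-free in $y$. Hence $\Gamma_{ab,j}\partial_{y_j}\chi=0$, and $\nabla_y\chi=0$ by \eqref{inj}. By symmetry $\chi$ is a constant. Thus, for almost every $y\in B$ and each $j$, the field $x\mapsto\sT_{\cdot j}(x,y)-\chi\Pi_{\cdot j}(x,y)$ is rigid in $B\setminus\{y\}$. The field $\sT_{\cdot j}(\cdot,y)$ is square integrable, whereas $\Pi_{\cdot j}(\cdot,y)$ has size $|x-y|^{-d}$ near $y$. Therefore $\chi=0$, and $\sT_{\cdot j}(\cdot,y)$ is rigid in $B$.

So the functional vanishes on each operator $v\mapsto\ip{v}{\psi}\phi$ with $\phi\in\cD(B)$ and $\psi\in L^2(B;\R^d)$. As $\g$ is weak-$*$ closed, these operators lie in $\g$.

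Finally, let $K$ be as in the theorem. The range of $K^*$ lies in the closure of $\Pi L^2(B;\R^d)$. If $(\phi_n)$ is an orthonormal basis of $\cD(B)$, the partial sums of $Kv=\sum\ip{v}{K^*\phi_n}\phi_n$ thus define elements of $\g$. They converge strongly, so $K\in\g$. \qed

\section{Proof of Theorem~\ref{T3}}

\subsection{Geometric setting}

Fix $\gamma\in(0,\frac12)$ with $(2e/\gamma)^\gamma\le2^{1/400}$, and then $\ell>0$ with $(1+3\ell)^{-2}>1-\gamma$.

By a partition of unity, the union $O$ of all actuated sets is actuated. Suppose $O\ne D$. As $D$ is connected, there is a ball $B'\subset O$ whose boundary contains a point $x_0\in D\setminus O$. We may take $B'$ as small as we like. We shall prove that a neighborhood of $x_0$ is actuated, which is a contradiction.

Place the origin near the center of $B'$, but off the line through this center and $x_0$. Choose the axes and the unit of length so that $x_0=(1+3\ell)e_1$ and the center of $B'$ lies in the plane of $e_1,e_2$. We can arrange that
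\begin{itemize}
\item the ball $B=\{|x|<1+2\ell\}$ lies in $B'$, and Theorem~\ref{T2} applies to it;
\item $\{|x|\le4\}\subset D$;
\item $e_2$ is transversal to $\partial B'$ at $x_0$.
\end{itemize}
Let $\Sigma=\{1<|x|<3\}$. For $\xi\in\cV(\Sigma)$ put $\cL_\xi=-\ad_\xi^*$; this is the Lie derivative of $1$-forms, followed by $\Pi$. We have
\[
L_\xi v=\cL_\xi v+\Pi(\Omega_\xi v),\qquad(\Omega_\xi v)_i=v_j(\partial_j\xi_i-\partial_i\xi_j).
\]
We want to cancel the last term by feedback, and must allow for its net force and torque. Choose $z_a\in\cV$ equal to $r_a$ on $\{|x|\le3\}$. Choose smooth fields $g_a$ with compact support in $\{|x|<1\}$ and $\ip{g_a}{r_b}=\delta_{ab}$. Define
\[
Qv=\sum_a\ip{v}{z_a}\Pi g_a,\qquad M_\xi=(I-Q)\cL_\xi .
\]
By \eqref{Lxi} we have $QL_\xi=0$, so
\begin{equation}\label{LM}
L_\xi=M_\xi+(I-Q)\Pi\Omega_\xi .
\end{equation}
If $\Omega$ is a bounded matrix field supported in $B$, then $(I-Q)\Pi\Omega$ has range in $\cD(B)\subset\cT$. It belongs to $\g$ by Theorem~\ref{T2}.

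The operator $M_\xi$ is a transport operator, and
\[
M_\xi^*z=-\Big[\xi,\;z-\sum_a\ip{z}{g_a}r_a\Big]\in\cV(\Sigma)\qquad(z\in\cW).
\]
Since $g_a=0$ on $\Sigma$, the Jacobi identity gives
\begin{equation}\label{rep}
[M_\xi,M_\eta]=M_{[\xi,\eta]} .
\end{equation}
The symmetric part $\sS_\xi$ of $M_\xi$ is given by $\ip{\sS_\xi v}{v}=\ip{S(\xi)v}{v}+\sum_a\ip{v}{g_a}\ip{v}{[\xi,r_a]}$. Hence the operators
\begin{equation}\label{norms}
M_\xi,\,M_\xi^*:H_1\to H,\qquad\sS_\xi:H\to H,\qquad\sS_\xi:H_1\to H_1
\end{equation}
have norms at most $C\|\xi\|_{C^2}$.

\subsection{Evanescent waves}

In this section $\theta$ is a $2\pi$-periodic variable, and a bar denotes the mean in $\theta$. Let $N\to\infty$ and put $\mu=2^{N/300}$.

\begin{lem}\label{waves}
There is $Y_0\in\cV(\Sigma)$, with $Y_0(x_0)$ a nonzero multiple of $e_2$, such that the following holds for each $Y\in\R Y_0$. For large $N$ there are $\zeta\in\cV(\Sigma\cap B)$ and a trigonometric polynomial $Z(\theta)$ with coefficients in $\cV(\Sigma)$ such that, with $X=\partial_\theta Z$:

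(a) the $C^4$-norms in $x$ of $\zeta$, $X$ and $Z$ are at most $\mu$;

(b) $Y_N:=\zeta+\frac12\overline{[Z,X]}$ tends to $Y$ in $C^1$;

(c) $X=\nabla p+X^{\rm in}+X^{\rm out}$, where $p$, $X^{\rm in}$, $X^{\rm out}$ are trigonometric polynomials with smooth coefficients supported in $\Sigma$, the field $X^{\rm in}$ is supported in $B$, and $\|X^{\rm out}\|_{C^2}+\|\partial_\theta X^{\rm out}\|_{C^2}\le\mu^{-140}$.
\end{lem}

\begin{proof}
Put $\varrho=(x_1^2+x_2^2)/|x|^4$ and $\varphi=\arg(x_1+ix_2)$. Note that $\varrho\le|x|^{-2}$. The Kelvin transform of $(x_1+ix_2)^n$,
\[
h_n=|x|^{2-d}\Big(\frac{x_1+ix_2}{|x|^2}\Big)^n=|x|^{2-d}\varrho^{n/2}e^{in\varphi},
\]
is harmonic for $x\neq0$. On $\Sigma$ its derivatives of order $k$ are $O(n^k)$. They are $O(n^k2^{-n})$ on the part of $\Sigma$ where $\varrho\le\frac14$, which includes $\{2\le|x|<3\}$.

Take $\chi\in C_c^\infty(\Sigma)$ equal to $1$ near $\{1+\ell\le|x|\le2\}$. Define $\xi_n,\eta_n\in\cV(\Sigma)$ by
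\[
\xi_n+i\eta_n=-n^{-1}\dv(\chi\,x\wedge\nabla h_n).
\]
The field $\nabla h_n$ is homogeneous of degree $1-d-n$. By \eqref{wedge}, on $\{1+\ell\le|x|\le2\}$ we have $\xi_n+i\eta_n=\nabla h_n$, and therefore
\begin{equation}\label{wn}
\xi_n\wedge\eta_n=\tfrac n2\,\nabla\big(|x|^{4-2d}\varrho^n\big)\wedge\nabla\varphi .
\end{equation}

Let $\Phi$ be a smooth function on $[0,1]$ which vanishes on $[0,1-\gamma]$. Its Bernstein polynomials
\[
\Phi_N(\varrho)=\sum_{j\le\gamma N}\Phi\Big(1-\frac jN\Big)\binom Nj\varrho^{N-j}(1-\varrho)^j=\sum_{N/2\le n\le N}b_n\varrho^n
\]
converge to $\Phi$ uniformly on $[0,1]$, with all derivatives \cite{Lo}. Moreover
\[
\sum_n|b_n|\le C\sum_{j\le\gamma N}\binom Nj2^j\le C(2e/\gamma)^{\gamma N}\le C\,2^{N/400}.
\]
Summing over $N/2\le n\le N$, put
\[
Z=\sum_n\frac1n\big(4b_n\xi_n\sin n\theta-\eta_n\cos n\theta\big),\qquad\Xi_N=\sum_n\frac{2b_n}{n}\,\xi_n\wedge\eta_n .
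\]
Then $\frac12\overline{[Z,X]}=\dv\Xi_N$. Let $\chi_1$ be smooth, equal to $0$ for $|x|\le1+\ell$ and to $1$ for $|x|\ge1+\frac32\ell$. Put $\zeta=\dv((\chi_1-1)\Xi_N)$, so that $Y_N=\dv(\chi_1\Xi_N)$.

The norms in (a) are at most $N^C2^{N/400}\le\mu$.

For (c), the field $\xi_n+i\eta_n-\nabla(\chi h_n)$ splits into a part supported in $\{|x|\le1+\ell\}$ and a part supported in $\{|x|\ge2\}$. The latter parts contribute at most $N^C2^{N/400}2^{-N/2}\le\mu^{-140}$.

For (b), the same bound shows that $\Xi_N\to0$ in $C^2$ where $\varrho\le\frac14$. On the rest of the support of $\chi_1$, formula \eqref{wn} gives $\Xi_N=\nabla(|x|^{4-2d}\Phi_N(\varrho))\wedge\nabla\varphi$, and $\nabla\varphi$ is smooth there. Hence $Y_N$ tends in $C^1$ to
\[
Y=\dv\Big(\chi_1\nabla\big(|x|^{4-2d}\Phi(\varrho)\big)\wedge\nabla\varphi\Big)\in\cV(\Sigma),
\]
which depends linearly on $\Phi$.

Since $\varrho(x_0)>1-\gamma$, we may take $\Phi=\Phi'=0$ and $\Phi''=1$ at $\varrho(x_0)$. By \eqref{wedge} and $\nabla\varrho\cdot\nabla\varphi=0$, the value of $Y$ at $x_0$ is then $|x|^{4-2d}|\nabla\varrho|^2\nabla\varphi$, a nonzero multiple of $e_2$. This field is $Y_0$.
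\end{proof}

\subsection{Averaging}

With the data of Lemma~\ref{waves}, put
\[
\delta=\mu^{-1},\qquad\Lambda=\mu^{35},\qquad\xi(\tau)=\zeta+\Lambda X(\Lambda^2\tau).
\]
Since $M_ZM_X+M_XM_Z=\partial_\theta(M_Z^2)$ has zero mean, \eqref{rep} gives
\begin{equation}\label{mean}
M_\zeta+\overline{M_ZM_X}=M_{Y_N}.
\end{equation}

Let $A$ be the Stokes operator, and let $J_\kappa$ be its spectral projection on the eigenvalues at most $\kappa^2$. By \cite{FM}, the domain of $A^{1/8}$ is the intersection of $H$ with the domain of the same power of the Dirichlet Laplacian, that is, $H\cap H^{1/4}(D)$. In particular $\|A^{1/8}f\|\le C\|f\|_{H^1}$ for $f\in H_1$. Thus
\begin{equation}\label{spec}
\|\nabla J_\kappa f\|\le C\kappa^{3/4}\|f\|_{H^1},\qquad\|f-J_\kappa f\|\le C\kappa^{-1/4}\|f\|_{H^1}\qquad(f\in H_1).
\end{equation}
For $w\in V$ we have $\|w-J_\kappa w\|\le\kappa^{-1}\|\nabla w\|$ and $\|\nabla J_\kappa w\|\le\|\nabla w\|$. By Sobolev's inequality and interpolation, for $f\in H$,
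\begin{equation}\label{tri}
|\ip{w\cdot\nabla w}{J_\kappa f}|\le\|w\|_{L^6}\|\nabla w\|\,\|J_\kappa f\|_{L^3}\le C\kappa^{1/2}\|\nabla w\|^2\|f\| .
\end{equation}

\begin{lem}\label{aver}
Let $w=w_N$ solve $w'+\delta\cN(w)=-M_{\xi}w+G$ on $[0,1]$. Suppose that $w(0)\to w_0$ and $\|G\|\le o(1)(1+\|w\|)$, as $N\to\infty$ along a subsequence. Then $w(\tau)\to e^{-\tau M_Y}w_0$ uniformly in $\tau$.
\end{lem}

\begin{proof}
We verify the hypotheses of Lemma~\ref{linlim}. Below, $X$ and $Z$ are evaluated at $\theta=\Lambda^2\tau$, and $b=\|\nabla w\|$. The function
\[
\mathsf e(\tau)=\|w(0)\|^2+2\int_0^\tau\ip{G-\sS_\xi w}{w}
\]
is continuous, and $\|w(\tau)\|^2+2\delta\nu\int_0^\tau b^2\le\mathsf e(\tau)$. Put $R=(\|w_0\|^2+2)\exp(2\|\sS_Y\|)$, and work on the largest interval $[0,\tau_1]\subset[0,1]$ on which $\mathsf e\le R$. There $\|w\|+\|G\|\le C$ and $\int b^2\le C\mu$, with $C$ independent of $N$.

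Call a function \emph{negligible} if its absolute value is at most $C\mu^3\Lambda^{-1/7}(1+b^2)$. The integral of such a function is $O(1/\mu)$.

\emph{Step 1: the term of order $\Lambda$ in the energy.} Let $\kappa=\Lambda^{8/7}$, $v=J_\kappa w$ and $\psi=J_\kappa\sS_Zv$. The difference $\Lambda\ip{\sS_Xw}{w}-\Lambda\ip{\sS_Xv}{v}$ is $O(\mu\Lambda\kappa^{-1}b)$, so it is negligible. The path $v$ is absolutely continuous, and the equation gives
\begin{align*}
\frac{d}{d\tau}\big(\Lambda^{-1}\ip{\sS_Zv}{v}\big)={}&\Lambda\ip{\sS_Xv}{v}-2\ip{\psi}{M_Xw}\\
&+2\Lambda^{-1}\big(\ip{G-M_\zeta w}{\psi}-\delta\nu\ip{\nabla w}{\nabla\psi}-\delta\ip{w\cdot\nabla w}{\psi}\big).
\end{align*}
By \eqref{norms} and \eqref{spec},
\[
\|\psi\|\le C\mu,\qquad\|\nabla\psi\|\le C\kappa^{3/4}\mu b,\qquad\|\psi-\sS_Zw\|\le C\kappa^{-1/4}\mu b .
\]
Together with \eqref{tri}, this shows that the second line of the identity is negligible, and so is $\ip{\psi-\sS_Zw}{M_Xw}$. The quantity being differentiated is $O(\mu/\Lambda)$. Therefore
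\begin{equation}\label{st1}
\int_0^\tau\Lambda\ip{\sS_Xw}{w}=\int_0^\tau q_\theta(w,w)+O(1/\mu),\qquad q_\theta(f,f')=2\ip{\sS_{Z(\theta)}f}{M_{X(\theta)}f'} .
\end{equation}

\emph{Step 2: replacing $q_\theta$ by its mean.} By \eqref{norms}, for $f,f'\in H_1$,
\begin{equation}\label{qb}
|q_\theta(f,f')|\le C\mu^2\min\big(\|f\|\,\|f'\|_{H^1},\ \|f\|_{H^1}\|f'\|\big).
\end{equation}
The same bound holds for the mean $\bar q$ and for the periodic primitive $\hat q_\theta=\int_0^\theta(q-\bar q)$. For smooth $f$ we have $q_\theta(f,f)=\frac12\partial_\theta\|M_Zf\|^2+\ip{f}{M_ZM_Xf}$. By \eqref{mean} and density, $\bar q(f,f)=\ip{\sS_{Y_N-\zeta}f}{f}$ for $f\in V$.

Let $y=J_{\sqrt\Lambda}\,w$. By \eqref{qb}, replacing $w$ by $y$ in $(q_\theta-\bar q)(w,w)$ costs $O(\mu^2\Lambda^{-1/2}b^2)$, which is negligible. We have $\|y\|_{H^1}\le C\Lambda^{1/2}$. The equation and \eqref{tri} give $\|y'\|\le C\Lambda\mu(1+b^2)$. Now
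\[
(q_\theta-\bar q)(y,y)=\frac{d}{d\tau}\big(\Lambda^{-2}\hat q_\theta(y,y)\big)-\Lambda^{-2}\big(\hat q_\theta(y',y)+\hat q_\theta(y,y')\big).
\]
The last term is $O(\mu^3\Lambda^{-1/2}(1+b^2))$, and the quantity being differentiated is $O(\mu^2\Lambda^{-3/2})$. Combining this with \eqref{st1}, we get
\[
\int_0^\tau\ip{\sS_\xi w}{w}=\int_0^\tau\ip{\sS_{Y_N}w}{w}+O(1/\mu)=\int_0^\tau\ip{\sS_Yw}{w}+o(1).
\]
Thus $\mathsf e(\tau)=\|w(0)\|^2-2\int_0^\tau\ip{\sS_Yw}{w}+o(1)$ on $[0,\tau_1]$. For large $N$, Gronwall's lemma gives $\mathsf e<R$ there, so $\tau_1=1$. This proves boundedness and \eqref{E}.

\emph{Step 3: the weak form.} Fix $z\in\cV$. Let $z_2(\theta)$ be the primitive of $M_X^*M_Z^*z-\overline{M_X^*M_Z^*z}$ with $z_2(0)=0$; it is periodic. Put
\[
\tilde z(\tau)=z+\Lambda^{-1}M_Z^*z+\Lambda^{-2}z_2(\Lambda^2\tau).
\]
This is a smooth path in a finite-dimensional subspace of $\cV$, and $\tilde z\to z$ in $C^2$ by Lemma~\ref{waves}(a). By \eqref{mean},
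\[
\tilde z'-M_\xi^*\tilde z=-M_{Y_N}^*z+O(\mu^3/\Lambda)\quad\text{in }H .
\]
Testing the equation with $\tilde z$ and using \eqref{Nbound} gives \eqref{W}, with $\sA=M_Y$ and $h=0$.
\end{proof}

\subsection{Conclusion of the proof}

We apply Proposition~\ref{transfer} to the path $\xi(\tau)$ and to the feedback
\[
K(\tau)=(I-Q)\Pi\,\Omega_{\zeta+\Lambda X^{\rm in}}\in\g .
\]
Recall that $\xi\cdot\nabla\xi=\frac12\nabla|\xi|^2+\Omega_\xi\xi$, that $\Pi$ kills gradients, and that $B$ is actuated. By Lemma~\ref{waves}(c), only terms containing $X^{\rm out}$ contribute to $\delta^{-1}\xi^\perp$ and $\cR^\perp$. Both are therefore $O(\mu\Lambda^3\mu^{-140})=o(1)$. By \eqref{LM},
\[
L_\xi-K=M_\xi+\Lambda(I-Q)\Pi\,\Omega_{X^{\rm out}},
\]
and the last operator tends to $0$ in norm. So Lemma~\ref{aver} applies to \eqref{tr}. We conclude that $e^{tM_{Y_0}}$ is fast for every real $t$, and hence preserves $\cT$.

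Let $P_t$ be the flow of $Y_0$. By duality with the action on vector fields,
\[
e^{t\cL_{Y_0}}\Pi f=\Pi\big((DP_t)^{\top}\,f\circ P_t\big).
\]
In particular this group fixes each $\Pi g_a$. The difference $\cL_{Y_0}-M_{Y_0}=Q\cL_{Y_0}$ is bounded, with range in the span of the $\Pi g_a$. By Duhamel's formula, $e^{tM_{Y_0}}-e^{t\cL_{Y_0}}$ has range in this span, which lies in $\cT$.

Since $Y_0(x_0)$ is transversal to $\partial B'$, there is $t$ with $P_{-t}(x_0)\in B'$. If $f$ is supported in a small neighborhood of $x_0$, then $f\circ P_t$ is supported in $B'$. Hence $e^{tM_{Y_0}}\Pi f\in\cT$, and so $\Pi f\in\cT$. This neighborhood of $x_0$ is actuated, which is the desired contradiction. \qed

\section{Proof of Theorem~\ref{T1}}\label{s_p1}

\subsection{All translations are fast}\label{s_act}

We use the profiles of Section~\ref{s_prof}. By (P1), Lemma~\ref{transl}(i) and Corollary~\ref{Lfast}, the groups $e^{tL_{\xi_i}}$ are fast, so they preserve $\cT$. On fields of $H$ supported inside $(-3,3)^d$ they act as shifts in $x_i$, as long as the support stays in this cube. Hence $\cT$ contains the shifts of the profiles (P2) by all vectors of length less than $1$.

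In the sense of distributions,
\[
k_n''=4n(n-1)k_{n-2}-2n(2n-1)k_{n-1}\quad(n\ge2),\qquad k_1''=2(\delta_1+\delta_{-1}-k_0),\qquad k_0'=\delta_{-1}-\delta_1 .
\]
So the Dirac mass $\delta_1$ is a linear combination of derivatives of $k_{r+2}$ and $k_{r+3}$. The Dirac mass at $(1,\dots,1)$ is then a linear combination of derivatives of the functions $\kappa$ of (P2). Consequently each $\rho\in C_c^\infty(B_0)$ is a sum of convolutions $\kappa*\rho_\kappa$, with $\rho_\kappa$ smooth and supported in $\{|x|<1\}$. Thus $\dv(\rho\,e_i\wedge e_j)\in\cT$.

In particular $\cT$ contains the real and imaginary parts $\phi_1,\phi_2$ of the field \eqref{xil}, for $\rho\in C_c^\infty(B_0)$. As $\lambda\to\infty$,
\begin{equation}\label{rey}
\phi_1\cdot\nabla\phi_1+\phi_2\cdot\nabla\phi_2=\dv\operatorname{Re}(\xi_\lambda\otimes\bar\xi_\lambda)\longrightarrow\dv(\rho^2a\otimes a)\quad\text{in }L^2 .
\end{equation}
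By Lemma~\ref{transl}(ii), the translation by $-\Pi\dv(\rho^2a\otimes a)$ is fast for every unit vector $a$. The sum of these fields over an orthonormal basis is $-\Pi\nabla\rho^2=0$, so the opposite translations are fast too. It follows that $\cD(B_0)\subset\cT$.

A field of $H$ orthogonal to $\cT$ is therefore rigid in $B_0$. By (P3) it vanishes there. So $B_0$ is actuated, and $\cT=H$ by Theorem~\ref{T3}.

\subsection{All bounded linear maps are fast}

Here $\phi\otimes\psi$ denotes the operator $v\mapsto\ip{v}{\psi}\phi$. Call a ball \emph{small} if it lies in one of the neighborhoods of Theorem~\ref{T2}. Fix a small ball $B$ and $\phi\in\cD(B)$. Say that a small ball $B_1$ is \emph{good} if $\phi\otimes\psi\in\g$ for all $\psi\in L^2(B_1;\R^d)$. By Theorem~\ref{T2}, $B$ is good.

Let a small ball $B_2$ meet a good ball $B_1$. Take $\eta\in\cV(B_1\cap B_2)$ of unit norm, orthogonal to the rigid fields. For $\psi\in L^2(B_2;\R^d)$ we have
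\[
\phi\otimes\psi=[\phi\otimes\eta,\ \eta\otimes\psi]+\ip{\phi}{\psi}\,\eta\otimes\eta\in\g ,
\]
by Theorem~\ref{T2} for $B_2$. So $B_2$ is good. As $D$ is connected, all small balls are good. Hence $\phi\otimes\psi\in\g$ for all $\psi\in H$ and all $\phi$ in the span $\cD$ of the spaces $\cD(B)$ with $B$ small.

A field of $V$ orthogonal to $\cD$ is rigid in $D$ and vanishes on $\partial D$, so it is zero. Thus $\cD$ is dense in $V'$. Given $\phi,\psi\in H$ and $\delta_n\to0$, choose $\phi_n\in\cD$ with $\|\phi_n-\phi\|_{V'}\le\delta_n$. Apply Proposition~\ref{transfer} with $\xi_n=0$, $K_n=\phi_n\otimes\psi$ and $\sA=-\phi\otimes\psi$. Its hypothesis follows from Corollary~\ref{easy}, because $G_n=\ip{w}{\psi}(\phi_n-\phi)$ satisfies $\|G_n\|_{V'}\le C\delta_n\|w\|$ and
\[
\ip{G_n}{w}\le C\delta_n\|w\|\,\|\nabla w\|\le\delta_n\nu\|\nabla w\|^2+C\delta_n\|w\|^2 .
\]
So $\g$ contains all operators of rank one, and hence all bounded operators.

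Let $(\beta_j)$ be an orthonormal basis of eigenfunctions of $A$, with eigenvalues $\lambda_j$. Let $\pi_m$ be the projection on the first $m$ of them. Take an invertible operator $\sB$ on $\pi_mH$ and $j>m$. Extend $\sB$ by the sign of $\det\sB$ on $\beta_j$, and by the identity on the other basis vectors. A matrix with positive determinant is a product of exponentials, so this extension is fast. Letting $j\to\infty$ shows that $\sB\pi_m+I-\pi_m$ is fast. By density the same holds for singular $\sB$. Every bounded operator $K$ is the strong limit of $\pi_mK\pi_m+I-\pi_m$, so it is fast.

\subsection{All continuous maps are fast}

Call a continuous map $P:\R^m\to\R^k$ \emph{realizable} if $\iota\circ P\circ\pi$ is fast for all bounded linear maps $\pi:H\to\R^m$ and $\iota:\R^k\to H$. Affine maps are realizable, and so are compositions of realizable maps. We claim that $y\mapsto(y,l(y)^2)$ is realizable for each linear form $l$ on $\R^m$.

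For $\rho\ne0$ the limit in \eqref{rey} has nonzero curl. So there are $\phi,z\in\cV(B_0)$ with $\ip{\phi\cdot\nabla\phi}{z}=-1$. As $\ip{\phi\cdot\nabla\phi}{\phi}=0$, we may take $z\perp\phi$. Let $\eta_1,\dots,\eta_m\in\cV(D\setminus\overline{B_0})$ be orthonormal.

Given $u_0\in\cK$, put $y=\pi u_0$. Use a fast linear map to reach $l(y)\phi+\sum y_i\eta_i$ with error at most $\delta^2$. Then evolve freely for time $\delta$. By Corollary~\ref{easy}, the solution stays within $o(1)$ of this state as $\delta\to0$. Hence $\ip{u(\delta)}{\eta_i}\to y_i$ and
\[
\delta^{-1}\ip{u(\delta)}{z}=O(\delta)+\delta^{-1}\int_0^\delta\big(\nu\ip{u}{\Delta z}+\ip{u\cdot\nabla z}{u}\big)\,dt\longrightarrow\nu\ip{\phi}{\Delta z}\,l(y)+l(y)^2 ,
\]
uniformly on $\cK$. So a bounded linear map, depending on $\delta$, takes $u(\delta)$ to within $o(1)$ of $\iota(y,l(y)^2)$. This map is fast, and the claim follows.

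By polarization we can append the product of any two coordinates. Repeating this, we can append any finite set of monomials. Therefore all polynomial maps are realizable, and by the Weierstrass theorem so are all continuous maps. Finally, any continuous $F:H\to H$ is the limit of $\pi_m\circ F\circ\pi_m$, uniformly on compact sets. So $F$ is fast.

\subsection{Steering in a prescribed time}

The condition in Theorem~\ref{T1}(a) is necessary, by uniqueness of solutions. Under this condition, or under that of (b), we have $\omega=F\circ\alpha$ for a continuous map $F$ on the admissible set $\cK=\alpha(\Theta)$. By Dugundji's extension theorem we may assume that $F$ is continuous on all of $H$. It remains to realize $F$ on $\cK$ in time exactly $T$.

Fix $\eps>0$. By Corollary~\ref{easy} and compactness, there are $\delta_0\in(0,T/2)$ and $\eps'>0$ such that a free solution starting within $\eps'$ of a point of $F(\cK)$ stays within $\eps$ of that point for time $\delta_0$. Choose $\eps''>0$ such that $\|F(u)-F(u_0)\|<\eps'/2$ whenever $u_0\in\cK$ and $\|u-u_0\|<2\eps''$. Choose $m$ with $\|u_0-\pi_mu_0\|<\eps''$ on $\cK$.

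For a small $\sigma>0$, apply the fast map $\sigma\pi_m$ with error $\sigma^2$, in a time $T_1<T/2$. Then evolve freely for time $t=T-\delta_0-T_1$, and let $u_1$ be the resulting state. The norm stays $O(\sigma)$ during the free evolution. Testing the equation with the smooth field $\beta_j$ gives
\[
\ip{u_1}{\beta_j}=\sigma e^{-\nu\lambda_jt}\ip{u_0}{\beta_j}+O(\sigma^2),\qquad j\le m .
\]
So, for small $\sigma$, the operator $Ku=\sigma^{-1}\sum_{j\le m}e^{\nu\lambda_jt}\ip{u}{\beta_j}\beta_j$ satisfies $\|Ku_1-u_0\|<2\eps''$ for all $u_0\in\cK$. Apply the fast map $F\circ K$ with error $\eps'/2$, in time less than $\delta_0$, and evolve freely until time $T$. Each $u_0\in\cK$ ends within $\eps$ of $F(u_0)$. \qed

\end{document}
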